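\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Multilevel Sequential Monte Carlo:\\
A Short Proof without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we give an elementary proof of the theorem of Beskos, Jasra,
Law, Marzouk and Zhou that their multilevel sequential Monte Carlo (MLSMC)
sampler reaches mean square error $\cO(\eps^2)$ at cost $\cO(\eps^{-2})$.
The original argument needs the stability theory of Feynman--Kac particle
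systems and estimates of the correlations between levels. Ours needs one
algebraic identity, the variance of a sample mean and the triangle inequality.
It shows that the mixing assumption on the mutation kernels can be deleted,
and it removes the logarithmic factor from the cost bound for the normalizing
constant. Two conditions that the original proof uses tacitly are made
explicit, and examples show that the statement is false if either is omitted.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Posterior expectations in Bayesian inverse problems are usually integrals over
a function space. They are computed through a hierarchy of discretizations,
each more accurate and more expensive than the last. Multilevel Monte Carlo
\cite{giles,heinrich} writes the quantity of interest as a sum of corrections
between consecutive levels, and spends few samples on the fine levels, where
the corrections are small.

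When the discretized posteriors cannot be sampled exactly, a sequential Monte
Carlo (SMC) sampler \cite{ddj} can carry a shrinking population of particles
through the hierarchy. This was proposed for a fixed state space in
\cite{mlsmc}; normalizing constants were treated in \cite{nc}, and weaker
assumptions in \cite{verifiable}. Beskos, Jasra, Law, Marzouk and Zhou
\cite{dili} allowed the state space to grow with the level. Their main result,
\cite[Proposition 3.1]{dili}, says that mean square error $\cO(\eps^2)$ costs
$\cO(\eps^{-2})$, provided that the squared corrections decay faster than the
cost per particle grows.

Their proof, and the others we know for samplers of this kind, expand the
square of the total error. In \cite{dili} the diagonal terms are bounded by a
time-uniform particle estimate \cite[Theorem 7.4.4]{delmoral}, under a mixing
condition on the mutations. Nine kinds of cross term are then bounded by the
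method of the appendix of \cite{mlsmc}. Finally the resulting double sum is
shown to be negligible by the argument of \cite[Theorem 3.3]{nonlocal}.

Two observations make all three steps unnecessary. First, reweighting at level
$\ell$ multiplies the particle error by at most $1+2\delta_\ell$, where
$\delta_\ell$ is the distance of the normalized weight from $1$. The multilevel
rate assumption makes $\sum_\ell\delta_\ell$ finite, so the total amplification
is bounded, whatever the kernels. Second, for the usual sample sizes the level
errors decay geometrically in $L^2$, so their norms can simply be added.

The tools themselves are not new. The one-step recursion for the particle error
is the textbook one, as presented in \cite{rvh} and \cite[Theorem 3.1]{bjms}.
There each step loses a factor of at least $2$, so the bound grows
exponentially with the number of steps. We obtain the factor $1+2\delta_\ell$
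from a form of the identity \cite[Eq.~(10)]{mlsmc}, which \cite{mlsmc,dili}
apply to the multilevel corrections; here it yields stability as well. Bounds
by a sum of level norms have been used for other multilevel methods, such as
the ensemble Kalman filter of \cite{enkf} and, recently, a transport estimator
without resampling \cite[Theorem 3.1]{eot}.

This note provides:
\begin{enumerate}
\item A self-contained proof of \cite[Proposition 3.1]{dili}, for the same
algorithm and estimator, which quotes no result on particle systems.
\item The removal of the mixing and compactness assumptions.
\item The cost $\cO(\eps^{-2})$ for the normalizing constant, in place of
$\cO(|\log\eps|\,\eps^{-2})$ in \cite[Corollary 3.2]{dili}.
\end{enumerate}

Section \ref{sec:setup} recalls the model and the algorithm. Section
\ref{sec:theory} states and proves the cost bounds, and Section
\ref{sec:examples} examines the hypotheses through examples. The only lemma is
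proved in the appendix.

\section{Model and Approach}
\label{sec:setup}

\subsection{Model}

The setting is that of \cite{dili}. Let $U_0,U_1,\dots$ be measurable spaces
with $\sigma$-finite reference measures, and let
$E_\ell=U_0\times\cdots\times U_\ell$. The target at level $\ell$ is the
probability measure $\hat\eta_\ell$ on $E_\ell$ with density
$\kappa_\ell/Z_\ell$, where $\kappa_\ell>0$ can be evaluated. We are given
measurable summaries $\rho_\ell:E_\ell\to\bbR^p$ and a bounded measurable
$\varphi:\bbR^p\to\bbR$. Put
\[
f_\ell=\varphi\circ\rho_\ell\quad(\ell\ge0),\qquad f_{-1}=0,
\]
and regard functions on $E_{\ell-1}$ also as functions on $E_\ell$. We wish to
estimate the infinite-resolution quantities
\[
\eta(\varphi)=\lim_{\ell\to\infty}\hat\eta_\ell(f_\ell),\qquad
Z_\infty/Z_0=\lim_{\ell\to\infty}Z_\ell/Z_0 .
\]
The proofs below show that these limits exist; see also Remark \ref{rem:limit}.
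We write $\mu(f)=\int f\,d\mu$, $\|\cdot\|_\infty$ for the supremum norm, and
$\|X\|_2=(\bbE X^2)^{1/2}$.

\subsection{Algorithm and Estimator}

Let $K_\ell$ be a Markov kernel on $E_\ell$ with
$\hat\eta_\ell K_\ell=\hat\eta_\ell$. For $\ell\ge1$ let $q_\ell$ be a positive
transition density from $E_{\ell-1}$ to $U_\ell$, and let $M_\ell$ be the kernel
from $E_{\ell-1}$ to $E_\ell$ that makes a $K_{\ell-1}$ move and then appends a
coordinate drawn from $q_\ell$. Set $\eta_0=\hat\eta_0$, $G_0=1$ and, for
$\ell\ge1$,
\[
\eta_\ell=\hat\eta_{\ell-1}M_\ell=\hat\eta_{\ell-1}\otimes q_\ell,\qquad
G_\ell=\frac{\kappa_\ell}{\kappa_{\ell-1}\,q_\ell},
\]
so that $\eta_\ell(G_\ell)=Z_\ell/Z_{\ell-1}$. For all $\ell\ge0$ the normalized
weight $w_\ell=G_\ell/\eta_\ell(G_\ell)$ satisfies
$\hat\eta_\ell(f)=\eta_\ell(w_\ell f)$.

Fix integers $N_0\ge\cdots\ge N_L\ge1$. Denote by $\eta_\ell^N$ the empirical
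measure of the $N_\ell$ particles at level $\ell$, and by
\[
\hat\eta_\ell^N(f)=\frac{\eta_\ell^N(G_\ell f)}{\eta_\ell^N(G_\ell)}
=\frac{\eta_\ell^N(w_\ell f)}{\eta_\ell^N(w_\ell)}
\]
its reweighted version. The particles at level $0$ are i.i.d.\ with law
$\eta_0$. Given all earlier levels, those at level $\ell+1$ are i.i.d.\ with law
$\hat\eta_\ell^NM_{\ell+1}$.

The multilevel corrections and their estimates are
\[
Y_\ell=\hat\eta_\ell(f_\ell)-\eta_\ell(f_{\ell-1}),\qquad
Y_\ell^N=\hat\eta_\ell^N(f_\ell)-\eta_\ell^N(f_{\ell-1}).
\]
Since $\eta_\ell$ has marginal $\hat\eta_{\ell-1}$ on $E_{\ell-1}$, we have
$\sum_{\ell=0}^LY_\ell=\hat\eta_L(f_L)$. The estimators of $\eta(\varphi)$ and
$Z_\infty/Z_0$ from \cite[Section 2.2.1]{dili} are
\[
\hat\eta_L^{\rm ML}(\varphi)=\sum_{\ell=0}^LY_\ell^N,\qquad
\gamma_L^N(G_L)=\prod_{\ell=0}^L\eta_\ell^N(G_\ell).
\]
As in that paper, a particle at level $\ell$ is charged $\cC_\ell$, and
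${\rm Cost}=\sum_{\ell=0}^LN_\ell\,\cC_\ell$.

\section{Theoretical results}
\label{sec:theory}

We keep the labels that the assumptions have in \cite{dili}. The second is
listed only for comparison and is never used.
\begin{itemize}
\item[({\bf A1})] There are constants with
$0<\underline c\le G_\ell\le\overline C<\infty$ for every $\ell$.
\item[({\bf A2})] For some $\lambda\in(0,1)$, one has
$K_\ell(u,\cdot)\ge\lambda K_\ell(v,\cdot)$ for all $\ell$ and $u,v\in E_\ell$.
\item[({\bf A3})] For some $c,\beta>0$ and $\zeta\ge0$, one has
$\cC_\ell\le c\,h_\ell^{-\zeta}$ and, for large $\ell$,
\[
\max\big\{\|G_\ell-1\|_\infty^2,\ \|\rho_\ell-\rho_{\ell-1}\|_\infty^2\big\}
\le c\,h_\ell^\beta .
\]
\end{itemize}
Two conventions, both used tacitly in \cite{dili}, are in force throughout this
section. The first is that the mesh sizes decay geometrically. After rescaling,
we need only
\begin{equation}\label{eq:mesh}
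h_0=1,\qquad 0<h_{\ell+1}\le\theta h_\ell\quad\text{for some }\theta<1 .
\end{equation}
The second is that $\varphi$ preserves the rate in (A3):
\begin{equation}\label{eq:phi}
\|\varphi\circ\rho_\ell-\varphi\circ\rho_{\ell-1}\|_\infty
=\cO(h_\ell^{\beta/2}).
\end{equation}
Under (A3) this holds for every Lipschitz $\varphi$, and for every $\varphi$ if
$\rho_\ell=\rho_{\ell-1}$ for large $\ell$. In \cite{dili}, geometric decay
enters through the choice $L\asymp|\log\eps|$, and \eqref{eq:phi} through the
bound on the term $T^3_l$ in the appendix. Section \ref{sec:conv} shows that
(A1--3) do not imply the conclusion if either convention is dropped.

Below, $C$ denotes a finite constant that may change from line to line. It does
not depend on $\eps$, on $\ell$, or on the kernels $K_\ell$.

\begin{proposition}\label{prop:main}
Suppose that (A1) and (A3) hold with $\beta>\zeta$. For $0<\eps\le1$ take
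\[
L=\max\{\ell:h_\ell^{\beta/2}\ge\eps\},\qquad
N_\ell=\big\lceil\eps^{-2}h_\ell^{(\beta+\zeta)/2}\big\rceil .
\]
Then $\bbE|\hat\eta_L^{\rm ML}(\varphi)-\eta(\varphi)|^2\le C\eps^2$ and
${\rm Cost}\le C\eps^{-2}$.
\end{proposition}

\begin{proof}
By \eqref{eq:mesh}, each sum of powers of $h_\ell$ below is at most a constant
times its largest term. For $\ell\le L$ we have
$\eps^{-2}h_\ell^{(\beta+\zeta)/2}\ge\eps^{-2}h_\ell^\beta\ge1$, so rounding up
at most doubles the sample sizes, and
\[
{\rm Cost}\le2c\,\eps^{-2}\sum_{\ell\le L}h_\ell^{(\beta-\zeta)/2}\le C\eps^{-2}.
\]

To bound the error, set
\begin{equation}\label{eq:defs}
\delta_\ell=\|w_\ell-1\|_\infty,\qquad
e_\ell=\sup_{\|f\|_\infty\le1}\|(\eta_\ell^N-\eta_\ell)(f)\|_2 ,
\end{equation}
where $f$ ranges over non-random measurable functions on $E_\ell$. Since
$\delta_\ell\le2\|G_\ell-1\|_\infty/\underline c$, (A3) and \eqref{eq:phi} give
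\begin{equation}\label{eq:rate}
\delta_\ell+\|f_\ell-f_{\ell-1}\|_\infty\le Ch_\ell^{\beta/2}\qquad(\ell\ge0),
\end{equation}
the finitely many initial levels being covered by (A1) and the boundedness of
$\varphi$. In particular $\sum_\ell\delta_\ell<\infty$, and
\[
|Y_\ell|=\big|\eta_\ell\big((w_\ell-1)f_\ell+f_\ell-f_{\ell-1}\big)\big|
\le Ch_\ell^{\beta/2},
\]
so $\eta(\varphi)=\sum_{\ell\ge0}Y_\ell$ exists. For $\ell\le L$, Lemma
\ref{lem:main}(ii) yields
\begin{equation}\label{eq:e}
e_\ell\le C\sum_{k\le\ell}N_k^{-1/2}\le C\eps\,h_\ell^{-(\beta+\zeta)/4}.
\end{equation}
Lemma \ref{lem:main}(i) with $f=f_\ell$ and $g=f_{\ell-1}$, together with
\eqref{eq:rate}, then gives
$\|Y_\ell^N-Y_\ell\|_2\le Ch_\ell^{\beta/2}e_\ell
\le C\eps\,h_\ell^{(\beta-\zeta)/4}$. By the triangle inequality,
\begin{align}
\|\hat\eta_L^{\rm ML}(\varphi)-\eta(\varphi)\|_2
&\le\sum_{\ell\le L}\|Y_\ell^N-Y_\ell\|_2+\sum_{\ell>L}|Y_\ell|\notag\\
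&\le C\eps\sum_{\ell\le L}h_\ell^{(\beta-\zeta)/4}
+C\sum_{\ell>L}h_\ell^{\beta/2}\ \le\ C\eps,\label{eq:sum}
\end{align}
because $\beta>\zeta$ and $h_{L+1}^{\beta/2}<\eps$.
\end{proof}

The same two sums control the normalizing constant.

\begin{corollary}
With the assumptions and the choices of Proposition \ref{prop:main}, hence at
cost at most $C\eps^{-2}$,
\[
\bbE|\gamma_L^N(G_L)-Z_\infty/Z_0|^2\le C\eps^2 .
\]
\end{corollary}

\begin{proof}
Let $b_\ell=\eta_\ell(G_\ell)$. Let $a_\ell=\eta_\ell^N(G_\ell)$ for $\ell\le L$
and $a_\ell=1$ for $\ell>L$. Both $a_\ell$ and $b_\ell$ lie within
$r_\ell:=\|G_\ell-1\|_\infty\le Ch_\ell^{\beta/2}$ of $1$. Hence
$Z_\infty/Z_0=\prod_\ell b_\ell$ converges, and exchanging the factors one at a
time gives
\[
|\gamma_L^N(G_L)-Z_\infty/Z_0|
=\Big|\prod_{\ell\ge0}a_\ell-\prod_{\ell\ge0}b_\ell\Big|
\le\exp\Big(\sum_{\ell\ge0}r_\ell\Big)\sum_{\ell\ge0}|a_\ell-b_\ell| .
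\]
For $\ell\le L$ we have $a_\ell-b_\ell=(\eta_\ell^N-\eta_\ell)(G_\ell-1)$, so
$\|a_\ell-b_\ell\|_2\le r_\ell e_\ell\le C\eps\,h_\ell^{(\beta-\zeta)/4}$ by
\eqref{eq:e}. For $\ell>L$ we have $|a_\ell-b_\ell|\le r_\ell$. Now sum as in
\eqref{eq:sum}.
\end{proof}

\begin{remark}\label{rem:limit}
In \cite{dili} a limiting model is taken as given, and the target is written
$\hat\eta_\infty(\varphi\circ\rho_\infty)$. This agrees with our definition. Let
$Q=\eta_0\otimes q_1\otimes q_2\otimes\cdots$ and $W_\ell=G_0\cdots G_\ell$, so
that $\hat\eta_\ell(f)=Q(W_\ell f)/Q(W_\ell)$. By (A1) and (A3), $W_\ell$ and
$\rho_\ell$ converge uniformly to limits $W_\infty>0$ and $\rho_\infty$. The
limiting measure is $d\hat\eta_\infty=W_\infty\,dQ/Q(W_\infty)$, and
$\eta(\varphi)=\hat\eta_\infty(\varphi\circ\rho_\infty)$ by dominated convergence
whenever $f_\ell\to\varphi\circ\rho_\infty$ pointwise. This covers both cases
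mentioned after \eqref{eq:phi}.
\end{remark}

\begin{remark}
The argument bypasses the finer estimate \cite[Lemma A.1]{dili} and does not
reprove it. Estimates of that type remain useful when $\beta=\zeta$, a case
outside \cite[Proposition 3.1]{dili}, where the first sum in \eqref{eq:sum} grows
with $L$; see \cite[Theorem 3.3]{nonlocal}.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Need for the Two Conventions}
\label{sec:conv}

Take $U_\ell=[0,1]$, $\kappa_\ell=q_\ell=1$, $K_\ell(u,\cdot)=\hat\eta_\ell$ and
the constant summaries $\rho_\ell\equiv h_\ell$. The spaces are compact,
$G_\ell=1$, and (A1--2) hold. For any sample sizes,
$\hat\eta_L^{\rm ML}(\varphi)=\varphi(h_L)$. In both cases below the target is
$\varphi(0)=0$.

First let $h_\ell=2^{-\ell}$, $\cC_\ell=h_\ell^{-1}$ and
$\varphi(x)=\min\{1,|x|^{1/4}\}$. Then \eqref{eq:mesh} holds, and (A3) holds with
$\beta=2$, $\zeta=1$. The error is $h_L^{1/4}$ and the cost is at least
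$h_L^{-1}$, so error $\cO(\eps)$ requires cost of order at least $\eps^{-4}$.
Thus \eqref{eq:phi} cannot be omitted, even for bounded continuous $\varphi$.

Next let $h_\ell=1/(\ell+1)$, $\cC_\ell=h_\ell^{-3}$ and
$\varphi(x)=\min\{1,|x|\}$. Since $|h_\ell-h_{\ell-1}|\le2h_\ell^2$, both (A3)
and \eqref{eq:phi} hold with $\beta=4$, $\zeta=3$. The error is $h_L$, so error
$\cO(\eps)$ requires cost of order at least $\eps^{-3}$. Thus \eqref{eq:mesh}
cannot be omitted either.

\subsection{Metropolis--Hastings Mutations}

Let $K_\ell$ be a Metropolis--Hastings kernel on a subset of Euclidean space,
whose proposal has a Lebesgue density and is rejected with positive probability
from some point $v$. Then $K_\ell(v,\{v\})>0$, while $K_\ell(u,\{v\})=0$ for
$u\ne v$, so (A2) fails. The likelihood-informed proposals of \cite{dili} give
kernels of this kind. Proposition \ref{prop:main} applies to them under (A1) and
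(A3), provided that their parameters are fixed in advance or come from an
independent pilot run. Like the original proposition, it does not cover kernels
tuned on the particles being propagated. Good mixing can still matter in
practice, since our constant contains the factor $\exp(2\sum_\ell\delta_\ell)$.

\appendix

\section{Technical Result}

Part (i) of the lemma rests on a form of \cite[Eq.~(10)]{mlsmc}. Part (ii)
inserts the case $g=0$ of (i) into the recursion of \cite{rvh,bjms}. The
quantities $\delta_\ell$ and $e_\ell$ are defined in \eqref{eq:defs}.

\begin{lemma}\label{lem:main}
Under (A1), the following hold for all sample sizes and all $\ell\le L$.
\begin{itemize}
\item[(i)] For bounded measurable $f,g$ on $E_\ell$,
\[
\big\|(\hat\eta_\ell^N-\hat\eta_\ell)(f)-(\eta_\ell^N-\eta_\ell)(g)\big\|_2
\le\big(\|f-g\|_\infty+2\delta_\ell\|f\|_\infty\big)\,e_\ell .
\]
\item[(ii)] $\displaystyle
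e_\ell\le\exp\Big(2\sum_{k<\ell}\delta_k\Big)\sum_{k\le\ell}N_k^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Drop the index $\ell$ and put $D=\eta^N-\eta$. From
$\eta^N(wf)=\hat\eta^N(f)\,\eta^N(w)$, $\eta(wf)=\hat\eta(f)$ and $\eta(w)=1$ we
get $(\hat\eta^N-\hat\eta)(f)=D(wf)-\hat\eta^N(f)\,D(w)$. As $D(1)=0$,
\[
(\hat\eta^N-\hat\eta)(f)-D(g)
=D(f-g)+D\big((w-1)f\big)-\hat\eta^N(f)\,D(w-1).
\]
Here $D$ acts only on non-random functions, and
$|\hat\eta^N(f)|\le\|f\|_\infty$. The three terms therefore have $L^2$ norms at
most $e\|f-g\|_\infty$, $e\delta\|f\|_\infty$ and $e\delta\|f\|_\infty$.

(ii) Let $\ell<L$, and let $f$ be measurable on $E_{\ell+1}$ with
$\|f\|_\infty\le1$. Since $\eta_{\ell+1}=\hat\eta_\ell M_{\ell+1}$,
\[
(\eta_{\ell+1}^N-\eta_{\ell+1})(f)
=(\eta_{\ell+1}^N-\hat\eta_\ell^NM_{\ell+1})(f)
+(\hat\eta_\ell^N-\hat\eta_\ell)(M_{\ell+1}f).
\]
Given levels $0,\dots,\ell$, the first term is the error of a sample mean of
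$N_{\ell+1}$ i.i.d.\ variables bounded by $1$. Its $L^2$ norm is thus at most
$N_{\ell+1}^{-1/2}$, and likewise $e_0\le N_0^{-1/2}$. To the second term apply
(i) with $g=0$, using $\|M_{\ell+1}f\|_\infty\le1$. This gives
\[
e_{\ell+1}\le N_{\ell+1}^{-1/2}+(1+2\delta_\ell)\,e_\ell ,
\]
and (ii) follows by induction, as $1\le1+2\delta_\ell\le\exp(2\delta_\ell)$.
\end{proof}

\end{document}
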